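# Exact Learning of Expressive Description Logic Ontologies without Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact learning of description logic ontologies from data retrieval examples, where even $\mathcal{EL}$ TBoxes cannot be learned with polynomially many small $\mathcal{EL}$ queries. We show that this barrier disappears in more expressive logics. (i) Every $\mathcal{SHIQ}$ TBox of size at most $n$ can be identified with $O(n\log n)$ membership queries of polynomial size, which is optimal. The queries are instance queries with role unions and fresh symbols. (ii) If they may use the universal role, the learner runs in polynomial time. (iii) If $n$ is unknown, $O(\log n)$ equivalence queries suffice, and their counterexamples are never needed. With first-order queries, the bound in (i) holds without fresh symbols for ontology languages that are invariant under disjoint unions. We also prove exponential lower bounds, for learners with hypotheses of polynomial size, for $\mathcal{ALC}$ without role unions and for $\mathcal{SHOIQ}$.

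## 1 Introduction

An engineer who has to build an ontology for an unfamiliar domain can try to obtain it by questioning an expert. Konev, Ozaki and Wolter [13] cast this process as exact learning in the sense of Angluin [1]. The engineer knows the vocabulary of the target TBox $\mathcal T$ and asks two kinds of question:

- *Membership:* given data $\mathcal A$ and a query $D$, is the individual $a$ a certain answer to $D$ under $\mathcal T$?
- *Equivalence:* is the hypothesis $\mathcal H$ equivalent to $\mathcal T$? If it is not, the expert supplies an example on which the two differ.

Polynomially many small queries suffice for some dialects of DL-Lite and for $\mathcal{EL}_{\mathsf{lhs}}$, the fragment of $\mathcal{EL}$ with atomic right-hand sides. They do not suffice for $\mathcal{EL}$ [12–14]. Already for $\mathcal{EL}_{\mathsf{lhs}}$, membership queries alone are not enough [12]. Later work learns $\mathcal{ELH}$ terminologies by fixing the data and giving up logical equivalence [18]. For first-order Horn rules, the algorithm of [2] is exponential in the number of variables per rule.

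This leaves two goals open. One is to learn rich ontology languages [17]: we know of no polynomial upper bound for a language that contains $\mathcal{ALC}$. The other is to dispense with counterexamples, which require the expert to locate the error in a whole ontology.

In this paper we reach both goals. For every fragment of $\mathcal{SHIQ}$, including $\mathcal{EL}$, $\mathcal{ELI}$ and $\mathcal{ALC}$, a target of size at most $n$ can be identified by $O(n\log n)$ yes/no instance queries. The output is a smallest equivalent TBox in that fragment. If the queries may use the universal role, as OWL 2 class expressions can, the learner runs in polynomial time. We extend the method to partly hidden vocabularies and, with first-order queries, to connected existential rules. We then show that role unions cannot simply be dropped and that nominals cannot be added. Learnability is therefore not monotone in expressive power. With targets, hypotheses and queries all in the same logic, and hypotheses of polynomial size, $\mathcal{ALC}$ is not learnable, $\mathcal{SHIQ}$ with role unions is, and $\mathcal{SHOIQ}$ with role unions is not.

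These are results about the learning model and do not describe a practical interview. Our queries have polynomial size, but no human could answer them and a reasoner may need exponential time. They use negation, and they use names outside the signature of the target, which the definitions in [13] permit. They show that the known lower bound for $\mathcal{EL}$ comes from the query language rather than from the ontologies.

The upper bound rests on one observation: a single instance query can ask for a weighted count of all small concepts that are satisfiable w.r.t. the target, and this count determines the target. Several ingredients are classical. A model that refutes all non-consequences at once is an Armstrong model [6]. We also use the census technique [10], fingerprints modulo a prime [11], and concepts that enforce binary trees [16]. Delegating computation to the oracle goes back to Bshouty et al. [5], who learn circuits from subset and superset queries. Complete proofs are in the appendix.

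## 2 Preliminaries

We use the standard semantics of description logics [4]. A *role* is a role name $r$ or its inverse $r^-$. $\mathcal{SHIQ}$ *concepts* are given by
$$C,D := \top \mid A \mid \neg C \mid C\sqcap D \mid \exists\rho.C \mid (\geq k\,\rho.C),$$
where $A$ is a concept name, $\rho$ is a role, and $k$ is written in unary. The symbols $\bot,\sqcup,\to,\leftrightarrow,\forall,\leq$ are abbreviations. A $\mathcal{SHIQ}$ *TBox* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$, role inclusions $\rho\sqsubseteq\rho'$, and transitivity axioms. Role names are divided in advance into *simple* and *non-simple* ones. Only simple roles occur in number restrictions; they are never declared transitive and have only simple subroles.

$\mathcal{ALC}$ has only CIs, without inverse roles or number restrictions. $\mathcal{SHOIQ}$ extends $\mathcal{SHIQ}$ by nominals $\{o\}$. $\mathcal{ALCOIF}$ extends $\mathcal{ALC}$ by nominals, inverse roles and axioms $\top\sqsubseteq(\leq 1\,\rho.\top)$.

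For a logic $L$, the logic $L^\cup$ also has concepts $\exists(\rho_1\cup\dots\cup\rho_k).C$. This means $\exists\rho_1.C\sqcup\dots\sqcup\exists\rho_k.C$, but $C$ is written only once, which can save exponential space [8]. The logic $L^u$ also has $\exists u.C$, where $u$ is the universal role. The *size* $|\cdot|$ of an object is its length as a string, with names counting one. We use the following well-known property.

**(DU)** A disjoint union of models of a $\mathcal{SHIQ}^\cup$ TBox is again a model. Each element satisfies the same $\mathcal{SHIQ}^\cup$ concepts in the union as in its own part.

An *ABox* $\mathcal A$ is a finite non-empty set of assertions $A(a)$, $\top(a)$ and $r(a,b)$. We do not assume unique names. A *data retrieval example* $(\mathcal A,D(a))$ is *positive* for $\mathcal T$ if $(\mathcal T,\mathcal A)\models D(a)$, and *negative* otherwise. In particular, the example $(\{\top(a)\},\neg C(a))$, with $a$ new, is negative iff $C$ is satisfiable w.r.t. $\mathcal T$.

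In the framework $\mathfrak F(L,Q)$, targets and hypotheses are $L$ TBoxes and examples use $Q$ concepts. The case $Q=L$ is the *$L$ data retrieval framework* of [13]. The learner is given the signature $\Sigma$ of the target, and names outside $\Sigma$ are called *fresh*. A *membership query* asks whether an example is positive. An *equivalence query* $\mathcal H$ is answered by 'yes' or by a *counterexample*, that is, an example positive for exactly one of $\mathcal H$ and $\mathcal T$.

A framework is *polynomial time learnable* if some algorithm always outputs a TBox equivalent to $\mathcal T$ and, at every step, has used time polynomial in $|\mathcal T|$ and the size of the largest counterexample so far. It is *polynomial query learnable* if this bound holds for the total size of the queries and the output. Equivalence queries are *positive* if $\mathcal T\models\mathcal H$, and *bounded* if all hypotheses, including the output, have size polynomial in $|\mathcal T|$. We assume that targets are consistent, since one membership query recognises an inconsistent target.

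Finally, each axiom $\alpha$ has a *test concept* $N_\alpha$. With $Z$ a fresh concept name, it is

- $C\sqcap\neg D$ for $C\sqsubseteq D$;
- $\exists\rho.Z\sqcap\neg\exists\rho'.Z$ for $\rho\sqsubseteq\rho'$;
- $\exists r.\exists r.Z\sqcap\neg\exists r.Z$ for the transitivity of $r$.

Then $\mathcal T\models\alpha$ iff $N_\alpha$ is unsatisfiable w.r.t. $\mathcal T$. For a violated role axiom, let $Z$ contain just the end point of the violation.

## 3 Polynomial Time Learnability

Throughout this section, $L$ is a fragment of $\mathcal{SHIQ}^\cup$ whose TBoxes are closed under renaming and can be recognised in polynomial time. We write $\bar L$ for $\mathcal{ALC}$ extended by inverse roles if $L$ has them, and by number restrictions if $L$ has them.

Consider first the targets $\{A\sqsubseteq\exists\sigma.M\}$, where $\sigma\in\{r,s\}^n$ and $\exists\sigma$ is the corresponding sequence of restrictions. A small $\mathcal{EL}$ query tests only a few words $\sigma$. Asking whether $A$ is subsumed by $\exists r.\exists(r\cup s)\cdots\exists(r\cup s).M$ tests half of them. We take this idea to its limit and ask about all small concepts at once.

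Fix $\Sigma$ and a bound $n\geq\max(|\Sigma|,2)$. A *candidate* is an $L$ TBox over $\Sigma$ of size at most $n$. There are $2^{O(n\log n)}$ candidates.

**Profiles and Weights.** We code concepts by programs with $\ell=cn$ lines, for a sufficiently large constant $c$. Take fresh concept names $Y_1,\dots,Y_\ell$. An *instruction* for line $i$ is an $\bar L$ concept of one of the forms
$$\top,\quad A,\quad \neg Y_j,\quad Y_j\sqcap Y_k,\quad \exists\rho.Y_j,\quad(\geq h\,\rho.Y_j),$$
where $A\in\Sigma\cup\{Z\}$, $\rho$ is a role over $\Sigma$, $j,k<i$ and $h\leq n$. There are polynomially many instructions. So for some $b=O(\log n)$ we can enumerate those for line $i$, with repetitions, as $E_{i,v}$ for $v\in\{0,1\}^b$.

Let $m=b\ell$. A word $w\in\{0,1\}^m$ selects one instruction per line. Define $C_{w,i}$ by substituting $C_{w,j}$ for each $Y_j$ in the instruction on line $i$, and let $C_w=C_{w,\ell}$. The *profile* of a TBox $\mathcal T$ over $\Sigma$ is
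$$\mathsf{prof}(\mathcal T)=\{w\in\{0,1\}^m\mid C_w\text{ is satisfiable w.r.t. }\mathcal T\}.$$

**Lemma 1.** *Two candidates are equivalent iff they have the same profile.*

A profile is exponentially large, but a short fingerprint identifies it. Read $w$ as a binary number and, for a prime $p$, define the *weight*
$$\mathsf{wt}(\mathcal T)=\sum_{w\in\mathsf{prof}(\mathcal T)}(2^w\bmod p).$$

**Lemma 2.** *There is a prime $p$ with $O(n\log n)$ bits such that candidates with different profiles have different weights.*

Fix the least such $p$, and the least $K$ with $2^K\geq 2^mp$. All weights are below $2^K$, and $K=O(n\log n)$.

**Threshold Queries.** We now construct a concept $Q_j$ that is satisfiable w.r.t. $\mathcal T$ iff $\mathsf{wt}(\mathcal T)\geq j$. Its models contain a binary tree along a fresh role $f$, with one leaf for each $w$. A leaf may claim the amount $2^w\bmod p$ if it is an instance of $C_w$, and the inner nodes add up the claims.

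A *register* is a tuple of fresh concept names, which stores a binary number at each element. We use a register $W$ with $m$ bits and registers $S,S^0,S^1$ with $K$ bits. For a polynomial time condition $\varphi$ on registers, let $\langle\varphi\rangle$ be a Boolean concept that describes an accepting run of a polynomial size circuit for $\varphi$, using its own fresh names for the gates. If $d$ satisfies $\langle\varphi\rangle$, then $\varphi$ holds at $d$. Conversely, if $\varphi$ holds at $d$, the gate names can be interpreted so that $d$ satisfies $\langle\varphi\rangle$.

Let $\rho_1,\dots,\rho_t$ be the $\bar L$ roles over $\Sigma$. Write $W^{(i)}{=}v$ for the conjunction of literals stating that the $i$th block of $b$ bits of $W$ is $v$. Define
$$\begin{aligned}
\mathsf{keep}_\rho(X)&=(X\to\forall\rho.X)\sqcap(\neg X\to\forall\rho.\neg X),\\
\mathsf{Eval}&=\bigsqcap_{i\leq\ell,\ v\in\{0,1\}^b}\big(W^{(i)}{=}v\to(Y_i\leftrightarrow E_{i,v})\big)\ \sqcap\bigsqcap_{h\leq t,\ k\leq m}\mathsf{keep}_{\rho_h}(W_k),\\
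\mathsf{Near}_0&=\mathsf{Eval},\qquad \mathsf{Near}_{i+1}=\mathsf{Eval}\sqcap\forall(\rho_1\cup\dots\cup\rho_t).\mathsf{Near}_i .
\end{aligned}$$
If $t=0$, all $\mathsf{Near}_i$ are $\mathsf{Eval}$. The tree is described, for $0\leq i<m$, by
$$\begin{aligned}
\mathsf{Tree}_m={}&\langle S=0\rangle\sqcup\big(\langle S\leq(2^W\bmod p)\rangle\sqcap Y_\ell\sqcap\mathsf{Near}_\ell\big),\\
\mathsf{Tree}_i={}&\langle S\leq S^0+S^1\rangle\sqcap\exists f.\neg W_{i+1}\sqcap\exists f.W_{i+1}\sqcap\bigsqcap_{k\leq i}\mathsf{keep}_f(W_k)\sqcap\forall f.\mathsf{Tree}_{i+1}\\
&\sqcap\bigsqcap_{k\leq K}\Big(\big(S^0_k\to\forall f.(\neg W_{i+1}\to S_k)\big)\sqcap\big(S^1_k\to\forall f.(W_{i+1}\to S_k)\big)\Big).
\end{aligned}$$
Finally, let $Q_j=\langle S\geq j\rangle\sqcap\mathsf{Tree}_0$. Each recursion has a single recursive occurrence. Hence $Q_j$ is an $\bar L^\cup$ concept that can be written down in time polynomial in $n$, given $p$ and $j$. Replacing $\mathsf{Near}_\ell$ by $\forall u.\mathsf{Eval}$ gives a version in $\bar L^u$.

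**Lemma 3.** *Let $\mathcal T$ be a $\mathcal{SHIQ}^\cup$ TBox over $\Sigma$, of any size, and let $1\leq j<2^K$. Either version of $Q_j$ is satisfiable w.r.t. $\mathcal T$ iff $\mathsf{wt}(\mathcal T)\geq j$.*

**The Learning Algorithm.** Algorithm 1 finds the weight of the target and decodes it.

> **Algorithm 1** Identifying a TBox of size at most $n$
>
> 1: **function** IDENTIFY($\Sigma$, $n$)
> 2: &emsp; Compute the least prime $p$ as in Lemma 2
> 3: &emsp; Find $\mathsf{wt}(\mathcal T)$ by binary search with the concepts $Q_j$ (membership queries)
> 4: &emsp; **return** a smallest candidate $\mathcal H$ with $\mathsf{wt}(\mathcal H)=\mathsf{wt}(\mathcal T)$, or 'fail' if there is none

Lines 2 and 4 take exponential time. With the universal role, the oracle can carry them out for the learner.

**Lemma 4.** *Let $g$ be a fixed function computable in exponential time whose output has a known polynomial length. Then $g$ can be evaluated in polynomial time with one $\mathcal{ALC}^u$ membership query per output bit.*

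Using Lemmas 1–4 we obtain the main result.

**Theorem 1.** *Given $\Sigma$ and a bound $n$ on the size of the target $L$ TBox, Algorithm 1 returns a smallest equivalent $L$ TBox over $\Sigma$. It asks $O(n\log n)$ membership queries of polynomial size and no equivalence queries. The queries can be taken from $\bar L^\cup$. They can also be taken from $\bar L^u$, and then the algorithm runs in polynomial time.*

The number of queries is optimal already for $\mathcal{EL}$. There are $k!$ inequivalent TBoxes $\{A_i\sqsubseteq B_{\pi(i)}\mid i\leq k\}$ of size $O(k)$ over one signature, so $\Omega(n\log n)$ yes/no answers are necessary.

Without a size bound the learner must be told when to stop; see [9] for the related failure of finite characterisability. Equivalence queries are needed for nothing else.

**Theorem 2.** *$\mathfrak F(L,\bar L^\cup)$ is polynomial query learnable and $\mathfrak F(L,\bar L^u)$ is polynomial time learnable. The learner asks $O(|\mathcal T|\log|\mathcal T|)$ membership queries and $O(\log|\mathcal T|)$ positive bounded equivalence queries, and it ignores all counterexamples. In particular, the $\mathcal{ALC}^\cup$ and $\mathcal{SHIQ}^\cup$ data retrieval frameworks are polynomial query learnable.*

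**Hidden Vocabulary.** The assumption that the whole vocabulary is shared is singled out as unrealistic in [13]. Suppose instead that the learner is told only a part $\Sigma$ of the target's signature and has a supply of names that the target does not use. A *$\Sigma$-equivalence query* asks whether $\mathcal H$ and $\mathcal T$ entail the same $L$ CIs over $\Sigma$. If they do not, it returns a CI on which they differ.

**Theorem 3.** *With $\bar L^u$ membership queries and $\Sigma$-equivalence queries, one can learn in polynomial time an $L$ TBox of size at most $|\mathcal T|$ that entails the same $L$ CIs over $\Sigma$ as $\mathcal T$.*

**First-Order Queries.** With relational calculus as the query language, no fresh symbols are needed and the method extends beyond description logics. Call a class of relational first-order sentences *invariant* if it is polynomial time recognisable, closed under renaming variables, and each of its sentences holds in a disjoint union iff it holds in every part. An example is the class of rules $\forall\bar x(\beta\to\exists\bar y\,\eta)$ in which $\beta$ is a non-empty connected conjunction of atoms and $\eta$ is a conjunction of atoms, each connected to $\beta$ through shared variables. This includes connected Datalog programs.

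**Theorem 4.** *Let the target be a finite set of sentences from an invariant class, with signature $\Sigma$ and size at most $n$. It can be determined up to equivalence by $O(n\log n)$ membership queries, each a first-order sentence over $\Sigma$ of size polynomial in $n$. The strategy is computable if entailment in the class is decidable.*

## 4 Limits of Polynomial Time Learnability

The proof of Theorem 1 uses fresh symbols, a succinct way to reach all nearby elements, and property (DU). We examine these in turn.

Fresh symbols are necessary for description logic queries if there are no counterexamples. Consider the $2^n$ targets $\{F_1\sqcap\dots\sqcap F_n\sqsubseteq\bot\}$ with $F_i\in\{A_i,\neg A_i\}$. An $\mathcal{ALC}^u$ example over $\{A_1,\dots,A_n\}$ either is positive for the empty TBox or has a countermodel with at most $|\mathcal A|+|D|$ elements. In the second case it is negative for all but that many targets.

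The other two lower bounds allow counterexamples. They concern bounded equivalence queries, because our counterexamples grow with the hypothesis and the general definition would let the learner's budget grow with them.

**Without Role Unions.** The lower bound for $\mathcal{EL}$ in [12, 13] hides a role word and forces the learner to list exponentially many conjunctions. An $\mathcal{ALC}$ hypothesis can summarise these conjunctions using disjunction. We keep the hidden word but use it to express reachability. For $\sigma\in\{r,s\}^n$, let $P_\sigma=\exists\sigma.\forall\sigma.M$ and
$$\mathcal T_\sigma=\{\ \top\sqsubseteq\exists r.\top\sqcap\exists s.\top,\quad A\sqcup\exists t_0.P_\sigma\sqcup\exists t_1.P_\sigma\sqsubseteq P_\sigma,\quad B\sqcap P_\sigma\sqsubseteq\bot\ \}.$$
Every $\mathcal T_\sigma$ entails the infinite TBox
$$\mathcal T_\infty=\{\top\sqsubseteq\exists r.\top\sqcap\exists s.\top\}\cup\{B\sqcap\exists w.A\sqsubseteq\bot\mid w\in\{t_0,t_1\}^*\}.$$
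A role word *occurs* in a concept if it is spelled by a chain of nested restrictions with only Boolean operators between them. At most $|D|$ words of length $n$ occur in $D$, since each is determined by its last restriction.

**Lemma 5.** *If $\sigma$ does not occur in the $\mathcal{ALC}$ concept $D$, then $(\mathcal A,D(a))$ is positive for $\mathcal T_\sigma$ iff it is positive for $\mathcal T_\infty$.*

**Lemma 6.** *If $\mathcal H$ is an $\mathcal{ALC}$ TBox with $\mathcal T_\infty\models\mathcal H$ and $|\mathcal H|<2^n$, then some example of size $O(n)$ is positive for $\mathcal T_\infty$ and negative for $\mathcal H$.*

By these lemmas, the oracle can answer as if the target were $\mathcal T_\infty$.

**Theorem 5.** *The $\mathcal{ALC}$ data retrieval framework is not polynomial query learnable with bounded equivalence queries. On targets of size $O(n)$, with counterexamples of size $O(n+|\mathcal H|)$, every learner can be forced to produce queries and an output of total size at least $2^n$.*

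**With Nominals.** Nominals destroy (DU). Together with inverse and functional roles, they lead to a lower bound that no first-order query can overcome. The idea is that two long codewords can be told apart at a few random positions, whereas a deterministic test needs much communication [15]. The target will perform the random test, and a hypothesis would have to perform the deterministic one.

Let $q$ be a prime with $2n<q\leq4n$. As in [21], we use a nominal to enforce a torus. The TBox $\mathcal T_{\mathsf{tab}}$ contains two copies of the following axioms. The copies are distinguished by superscripts $0$ and $1$ and share only the nominal $o$. Here $i,j\leq n$ and $c,d\in\mathbb F_q$, and $\delta_{ij}$ is the Kronecker delta.
$$\begin{aligned}
&\{o\}\equiv G\sqcap X_{1,0}\sqcap\dots\sqcap X_{n,0}, && G\sqsubseteq\exists h^-.\{o\},\\
&G\sqsubseteq\exists s_i.\top\sqcap\forall s_i.G, && \top\sqsubseteq(\leq1\,s_i^-.\top),\\
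&G\sqcap X_{j,c}\sqsubseteq\forall s_i.X_{j,c+\delta_{ij}}, && G\sqcap V_c\sqcap E_{i,d}\sqsubseteq\forall s_i.(V_{c+d}\sqcap E_{i,d}).
\end{aligned}$$
Further CIs state that each instance of $G$ satisfies exactly one name in each of the families $(X_{i,c})_c$, $(V_c)_c$ and $(E_{i,c})_c$. These names give its *coordinates*, its *value* and its *slopes*. We call the extension of $G^e$ *table $e$*.

**Lemma 7.** *In every model of $\mathcal T_{\mathsf{tab}}$, each table has exactly one element for each coordinate vector in $\mathbb F_q^n$, and its values are given by a multilinear polynomial. Every pair of multilinear polynomials arises in some model.*

Call a model of $\mathcal T_{\mathsf{tab}}$ *good* if its two polynomials differ. For $x\in\mathbb F_q^n$, let $\mathsf{Val}(x,c)=\exists h.(G\sqcap X_{1,x_1}\sqcap\dots\sqcap X_{n,x_n}\sqcap V_c)$. For a tuple $\tau$ of $n$ points of $\mathbb F_q^n$, define
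$$\mathcal T_\tau=\mathcal T_{\mathsf{tab}}\cup\Big\{\{o\}\sqsubseteq\bigsqcup_{x\in\tau,\ c\in\mathbb F_q}\big(\mathsf{Val}^0(x,c)\sqcap\neg\mathsf{Val}^1(x,c)\big)\Big\}.$$
This is an $\mathcal{ALCOIF}$ TBox of size $O(n^3)$, and all its models are good. Conversely, a non-zero polynomial of degree at most $n$ vanishes on at most a fraction $n/q<1/2$ of all points [20]. So each good model satisfies $\mathcal T_\tau$ for all but less than a fraction $2^{-n}$ of the tuples $\tau$.

**Lemma 8.** *Let $\mathcal H$ be a $\mathcal{SHOIQ}^{\cup,u}$ TBox with $6|\mathcal H|<2^n$ that holds in all good models. Then some $\mathcal{ALCOIF}$ example of size $O(n(|\mathcal H|+1))$ is positive for every $\mathcal T_\tau$ and negative for $\mathcal H$.*

**Theorem 6.** *Let $L$ lie between $\mathcal{ALCOIF}$ and $\mathcal{SHOIQ}^{\cup,u}$. The $L$ data retrieval framework is not polynomial query learnable with bounded equivalence queries, even if membership queries may use arbitrary first-order queries and fresh symbols. On targets of size $O(n^3)$, every learner can be forced to ask $2^n$ queries or to use a hypothesis of size at least $2^n/6$.*

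## 5 Future Work

We do not know whether Theorem 2 holds without fresh symbols when counterexamples are used, or whether role unions alone give polynomial time. The case of nominals without inverse roles or counting is also open. Finally, it would be good to extend Theorems 5 and 6 to unbounded hypotheses.

## A Proofs for Polynomial Time Learnability

We use two published results. Concept satisfiability w.r.t. TBoxes is ExpTime-hard for $\mathcal{ALC}$ [19], and it is in ExpTime for $\mathcal{SHIQ}$ [22].

**Proof of Lemma 1.** Equivalent TBoxes clearly have the same profile. For the converse, let $\alpha$ be an axiom of size at most $n$. Then $N_\alpha$ is equivalent to some $C_w$: use one line per subconcept, $O(k)$ lines for a union of $k$ roles, and instructions $Y_j\sqcap Y_j$ as padding. Hence the profile of a TBox determines which such axioms it entails. Two candidates with the same profile therefore entail each other's axioms. ❑

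**Proof of Lemma 2.** Let $N$ be the number of candidates and let $F(\mathcal T)=\sum_{w\in\mathsf{prof}(\mathcal T)}2^w$. Different profiles give different integers, all below $2^{2^m}$. The product of the positive differences between these integers is below $2^{2^mN^2}$, so it has fewer than $2^mN^2$ prime divisors. Thus one of the first $2^mN^2$ primes divides no difference. As the $k$th prime is $O(k^2)$, this prime $p$ has $O(m+\log N)=O(n\log n)$ bits. The claim follows from $\mathsf{wt}(\mathcal T)\equiv F(\mathcal T)\pmod p$. ❑

**Proof of Lemma 3.** For $v\in\{0,1\}^{\leq m}$, let $\mathsf{wt}_v$ be the sum of $2^w\bmod p$ over all $w\in\mathsf{prof}(\mathcal T)$ with prefix $v$. We write $R(d)$ for the content of register $R$ at $d$.

($\Rightarrow$) Fix a model of $\mathcal T$.

*Claim 1.* If $d$ satisfies $\mathsf{Near}_\ell$ or $\forall u.\mathsf{Eval}$, and $w=W(d)$, then $d$ satisfies $Y_\ell$ iff it satisfies $C_w$.

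Every element $e$ reachable from $d$ in at most $\ell$ steps along $\rho_1,\dots,\rho_t$ satisfies $\mathsf{Eval}$. By the $\mathsf{keep}$ conjuncts, it also has $W(e)=w$. We show by induction on $i$ that $Y_i$ and $C_{w,i}$ agree on all elements within $\ell-i$ steps of $d$. At such an element $e$, $\mathsf{Eval}$ makes $Y_i$ agree with the $i$th instruction of $w$. This instruction inspects names $Y_j$ with $j<i$, and only at $e$ and its neighbours. These lie within $\ell-i+1\leq\ell-j$ steps of $d$, so the induction hypothesis applies. The case $i=\ell$ is the claim.

*Claim 2.* If $d$ satisfies $\mathsf{Tree}_i$ and $v$ consists of the first $i$ bits of $W(d)$, then $S(d)\leq\mathsf{wt}_v$.

We use downward induction on $i$. For $i=m$, either $S(d)=0$, or Claim 1 gives $v\in\mathsf{prof}(\mathcal T)$ and then $S(d)\leq(2^v\bmod p)=\mathsf{wt}_v$. For $i<m$, the element $d$ has $f$-successors $d_0,d_1$ that satisfy $\mathsf{Tree}_{i+1}$ and whose registers $W$ begin with $v0$ and $v1$. Every bit set in $S^c(d)$ is set in $S(d_c)$. Hence
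$$S(d)\leq S^0(d)+S^1(d)\leq S(d_0)+S(d_1)\leq\mathsf{wt}_{v0}+\mathsf{wt}_{v1}=\mathsf{wt}_v.$$

By Claim 2 for $i=0$, an instance of $Q_j$ witnesses $j\leq\mathsf{wt}(\mathcal T)$.

($\Leftarrow$) Let $\mathsf{wt}(\mathcal T)\geq j$. For each $v\in\{0,1\}^{\leq m}$, choose a model $\mathcal I_v$ of $\mathcal T$ and an element $d_v$ of it, such that $d_v$ satisfies $C_v$ whenever $v\in\mathsf{prof}(\mathcal T)$. By (DU), the disjoint union of the $\mathcal I_v$ is a model of $\mathcal T$. Interpret the fresh symbols other than $Z$ as follows.

- The role $f$ consists of the pairs $(d_v,d_{vc})$ with $|v|<m$ and $c\in\{0,1\}$.
- Throughout $\mathcal I_v$, the register $W$ holds $w=v0\cdots0$, and each $Y_i$ has the extension of $C_{w,i}$.
- At $d_v$, the register $S$ holds $\mathsf{wt}_v$. If $|v|<m$, then $S^c$ holds $\mathsf{wt}_{vc}$.
- Gate names have their correct values.

No role over $\Sigma$ connects different parts, so $\mathsf{Eval}$ holds everywhere. A leaf $d_v$ satisfies the second disjunct of $\mathsf{Tree}_m$ if $v\in\mathsf{prof}(\mathcal T)$, and the first otherwise. By downward induction, each $d_v$ satisfies $\mathsf{Tree}_{|v|}$. So the root satisfies $Q_j$. ❑

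**Proof of Lemma 4.** The problem "is bit $i$ of $g(x)$ set?" is in ExpTime. It therefore reduces in polynomial time to the satisfiability of an $\mathcal{ALC}$ concept $C$ w.r.t. a TBox $\{\top\sqsubseteq D\}$. Rename all symbols of $C$ and $D$ to be fresh, and ask whether $C\sqcap\forall u.D$ is satisfiable w.r.t. the target.

If it is, then $C$ is satisfiable w.r.t. $\{\top\sqsubseteq D\}$. Conversely, let $\mathcal J$ be a model of $\top\sqsubseteq D$ with an instance of $C$, and let $\mathcal I$ be a model of the target. On $\Delta^{\mathcal I}\times\Delta^{\mathcal J}$, interpret the target's symbols by a copy of $\mathcal I$ on each set $\Delta^{\mathcal I}\times\{e\}$. Interpret the fresh symbols by a copy of $\mathcal J$ on each set $\{d\}\times\Delta^{\mathcal J}$. By (DU), this is a model of the target with an instance of $C\sqcap\forall u.D$. ❑

**Proof of Theorem 1.** By Lemma 3, Line 3 finds $\mathsf{wt}(\mathcal T)$ with $K$ queries. The target is a candidate. By Lemmas 1 and 2, the candidates of the same weight are exactly those equivalent to it, so Line 4 is correct.

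Membership of $w$ in the profile of a candidate can be decided in time $2^{\mathrm{poly}(n)}$. To do so, add a definition $Y_i\equiv E_{i,v}$ for each line of $w$, remove role unions by naming their fillers, and run a $\mathcal{SHIQ}$ satisfiability test. There are $2^{O(n\log n)}$ candidates, words and primes to try. Thus Lines 2 and 4 compute exponential time functions of $\Sigma$, of $n$ in unary and, for Line 4, of the weight. Both outputs have $O(n\log n)$ bits. With $\bar L^u$ queries, Lemma 4 evaluates them in polynomial time using $O(n\log n)$ further queries. ❑

**Proof of Theorem 2.** Start with $n=\max(|\Sigma|,2)$ and double $n$ after each round. In each round, run Algorithm 1. If it returns some $\mathcal H$, check $\mathcal T\models\mathcal H$ by at most $n$ membership queries for the concepts $N_\alpha$ with $\alpha\in\mathcal H$, removing any role unions by the equivalent $C_w$ as described below. If the check succeeds, ask the equivalence query $\mathcal H$, and stop on 'yes'.

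Only $\bar L^u$ queries require the removal of role unions. For these, let $w$ code $N_\alpha$ as in Lemma 1. By Claim 1 above, $C_w$ is satisfiable w.r.t. $\mathcal T$ only if, and clearly also if, the concept $\langle W=w\rangle\sqcap Y_\ell\sqcap\forall u.\mathsf{Eval}$ is. So we ask about the latter.

By Theorem 1, the learner stops no later than the first round with $n\geq|\mathcal T|$. The stated bounds follow by summing over the rounds. ❑

**Proof of Theorem 3.** Let candidates use $\Sigma$ together with $n$ further concept names, $n$ further simple role names and $n$ further non-simple role names. There are still $2^{O(n\log n)}$ candidates. Profiles are defined over $\Sigma\cup\{Z\}$ as before, and the proofs of Lemmas 2–4 are unchanged. By the proof of Lemma 1, TBoxes with the same profile entail the same $L$ CIs over $\Sigma$ of size at most $n$.

Run Algorithm 1 with doubling $n$, submit each TBox that it returns, and stop on 'yes'. Once $n\geq|\mathcal T|$, a renaming of $\mathcal T$ is a candidate. The returned TBox then has size at most $|\mathcal T|$ and the same profile as $\mathcal T$, so any counterexample has size greater than $n$. Hence a round with bound $2n$ starts only if $n<|\mathcal T|$ or a counterexample of size greater than $n$ has been seen. This gives the time bound.

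Up to renaming of the additional names, there are finitely many TBoxes of size at most $|\mathcal T|$. Each incorrect one is excluded when $n$ is large enough, so the learner terminates. ❑

**Proof of Theorem 4.** Code the sentences of the class that are over $\Sigma$ and have size at most $n$ by words $w\in\{0,1\}^m$, where $m=O(n\log n)$. Write $\varphi_w$ for the sentence with code $w$. Let $\mathsf{prof}(\mathcal T)$ be the set of codes $w$ with $\mathcal T\not\models\varphi_w$. Lemmas 1 and 2 carry over directly.

For a structure $\mathcal M$, let $\mathsf{wt}(\mathcal M)$ be the sum of $2^w\bmod p$ over the codes of sentences that are false in $\mathcal M$. Every model $\mathcal M$ of $\mathcal T$ has $\mathsf{wt}(\mathcal M)\leq\mathsf{wt}(\mathcal T)$. By invariance, equality holds for a disjoint union that contains a countermodel for each member of the profile. Taking two copies ensures that there are at least two elements.

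It thus suffices to construct a polynomial size sentence $\Phi_j$ over $\Sigma$ which says that $\mathcal M$ has at least two elements and $\mathsf{wt}(\mathcal M)\geq j$. For $j\geq1$, the example $(\{\top(a)\},\neg\Phi_j)$ is then negative iff $\mathsf{wt}(\mathcal T)\geq j$, and Algorithm 1 applies.

The sentence $\Phi_j$ first chooses two distinct elements $0$ and $1$, so that variables can serve as bits. Polynomial time conditions on bits are then expressible in polynomial size by quantifying over gate values.

In polynomial time we can compile $\varphi_w$ into a program with $\ell=O(n)$ lines over the variables $\bar x=x_1\dots x_n$ and $\bar y=y_1\dots y_n$. Its instructions are atoms $R(y_1,\dots,y_k)$, equalities, and negations, conjunctions and existential quantifications of earlier lines. Other atoms are obtained by quantifying the $y_i$ and equating them with the actual arguments. There are polynomially many instructions. Now make the following explicit definitions.

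- $T_i(w,\bar x,\bar y)$ says that line $i$ of the program for $w$ is true. It is the disjunction, over all instructions $E$, of "line $i$ is $E$" and $E$, with earlier lines replaced by the relations $T_k$.
- $S_m(w,z)$ says that $z=2^w\bmod p$ if $w$ is a code and $\neg\exists\bar x\bar y\,T_\ell(w,\bar x,\bar y)$, and that $z=0$ otherwise.
- For $i<m$ and $v\in\{0,1\}^i$, $S_i(v,z)$ is $\exists z_0z_1\,(S_{i+1}(v0,z_0)\wedge S_{i+1}(v1,z_1)\wedge z=z_0+z_1)$.

Then $\exists z\,(S_0(z)\wedge z\geq j)$ expresses $\mathsf{wt}(\mathcal M)\geq j$.

It remains to eliminate the definitions with polynomial growth. We recall the standard method [3, 7]. Using tag bits and dummy arguments, merge each defined relation with all earlier ones, so that $R_{i+1}$ is defined from $R_i$ alone. Let $G_i(\bar v,y)$ say that $y\in\{0,1\}$ is the truth value of $R_i(\bar v)$. Write $G_{i+1}$ in prenex form, with a matrix $\theta$ that contains the atoms $R_i(\bar v_1),\dots,R_i(\bar v_t)$. Replace $\theta$ by
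$$\exists y_1\dots y_t\,\Big(\theta'\wedge\forall\bar v\,y\,\big(\textstyle\bigvee_k(\bar v=\bar v_k\wedge y=y_k)\to G_i(\bar v,y)\big)\Big),$$
where $\theta'$ has $y_k=1$ in place of $R_i(\bar v_k)$. Now $G_i$ occurs only once, so substituting the definitions into one another only adds up their sizes. ❑

## B Proofs for Limits of Polynomial Time Learnability

**Proof of Lemma 5.** One direction follows from $\mathcal T_\sigma\models\mathcal T_\infty$. For the other, let $\mathcal I$ be a model of $(\mathcal T_\infty,\mathcal A)$ in which $D(a)$ is false.

For each individual $b$ of $\mathcal A$, take the tree unravelling of $\mathcal I$ from $b^{\mathcal I}$, with root $b$. Connect the roots according to the role assertions of $\mathcal A$. The resulting interpretation $\mathcal J$ maps to $\mathcal I$ by a bisimulation, so it is a model of $(\mathcal T_\infty,\mathcal A)$ in which $D(a)$ is false. Every non-root element has exactly one incoming edge, and every element has a tree successor along $r$ and one along $s$. The *address* of an element is the role word on its tree path from its root.

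Let $U$ be the set of elements from which an instance of $A$ is reachable along $t_0$ and $t_1$. As $\mathcal J\models\mathcal T_\infty$, no element of $U$ satisfies $B$. Call an element *marked* if its address ends in $\sigma$. Obtain $\mathcal J'$ by changing $M$ on marked elements only: a marked element satisfies $M$ iff its address ends in $\sigma\sigma$ and its $2n$th ancestor is in $U$.

Roots are not marked, so $\mathcal J'\models\mathcal A$. Every walk from $a$ to a marked element ends with $n$ edges that spell $\sigma$. Since $\sigma$ does not occur in $D$, the value of $D$ at $a$ is unchanged.

We claim that $P_\sigma$ has extension $U$ in $\mathcal J'$. Let $x\in U$ and follow a tree path labelled $\sigma$ from $x$ to some $y$. As $y$ is not a root, all its $\sigma$-successors are tree descendants with $2n$th ancestor $x$. They satisfy $M$, so $x$ satisfies $P_\sigma$.

Conversely, let $y$ be a $\sigma$-successor of $x$ that satisfies $\forall\sigma.M$. Follow a tree path labelled $\sigma$ from $y$ to some $z$. Then $z$ is marked and satisfies $M$, so it has depth at least $2n$ and its $2n$th ancestor is in $U$. The only walk of length $2n$ into $z$ starts at this ancestor, which must therefore be $x$.

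The set $U$ contains all instances of $A$, is closed under $t_0$- and $t_1$-predecessors, and contains no instance of $B$. Hence $\mathcal J'\models\mathcal T_\sigma$. ❑

**Proof of Lemma 6.** Choose a word $w\in\{t_0,t_1\}^n$ that does not occur in $\mathcal H$. Let $\mathcal A$ be a path $a_0,\dots,a_n$ labelled $w$, together with $B(a_0)$ and $A(a_n)$. The example $(\mathcal A,\bot(a_0))$ is positive for $\mathcal T_\infty$.

View $\mathcal A$ as an interpretation. Add an element $e$, and add $r$- and $s$-edges from every element, including $e$, to $e$. Call the result $\mathcal I$. Emptying either $A$ or $B$ turns $\mathcal I$ into a model of $\mathcal T_\infty$, and hence of $\mathcal H$.

No edge enters $a_0$, so emptying $B$ changes no concept at any other element. The only walk from $a_0$ to $a_n$ spells $w$, so emptying $A$ changes no concept of $\mathcal H$ at $a_0$. Thus the CIs of $\mathcal H$ hold at every element of $\mathcal I$, and the example is negative for $\mathcal H$. ❑

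**Proof of Theorem 5.** The oracle maintains a set of possible words $\sigma$, initially $\{r,s\}^n$. It answers a membership query $(\mathcal A,D(a))$ according to $\mathcal T_\infty$ and discards the words that occur in $D$.

Consider an equivalence query $\mathcal H$ with $|\mathcal H|<2^n$. If $\mathcal T_\infty\models\mathcal H$, the oracle returns the example from Lemma 6, which is a counterexample for every $\mathcal T_\sigma$. Otherwise some $\alpha\in\mathcal H$ does not follow from $\mathcal T_\infty$. The oracle then returns $(\{\top(a)\},\neg N_\alpha(a))$ and discards the words that occur in $\alpha$. It treats the final output as one more equivalence query.

By Lemma 5, all answers are correct for every remaining $\mathcal T_\sigma$. Each query discards at most as many words as its size. If the total size is below $2^n$, some word remains, and the output is wrong for the corresponding target. ❑

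**Proof of Lemma 7.** Fix one table. Each of its elements has an $s_i$-successor. Every such successor lies in the table, and its coordinates are obtained by adding $1$ to the $i$th coordinate. Starting from $o$, we therefore reach every coordinate vector.

Suppose that $d$ and $d'$ have the same coordinates. Follow the same sequence of roles $s_i$ from both until all coordinates are $0$. Both walks end in $o$. Since each $s_i^-$ is functional, tracing them backwards gives $d=d'$.

A step along $s_i$ preserves the $i$th slope and adds it to the value. As $q$ is prime, such steps cover the whole line in direction $i$. So the value is an affine function of each coordinate separately. By induction on $n$, it is a multilinear polynomial.

Conversely, given two multilinear polynomials, take two copies of $\mathbb F_q^n$ that share only the origin $o$. In each copy, let $s_i$ add the $i$th unit vector, let $h$ connect $o$ to all points, and use the partial derivatives as slopes. Each symbol is interpreted within its own copy. ❑

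**Proof of Lemma 8.** Let $k$ be least with $2^k>6|\mathcal H|$, so that $k\leq n$. Identify each function $\varphi\colon\{0,1\}^k\to\{0,1\}$ with its multilinear extension, viewed as a polynomial in $n$ variables. Let $\mathcal I_{\varphi,\psi}$ be the model constructed in the proof of Lemma 7, with $\varphi$ in table 0 and $\psi$ in table 1. Any other concept and role names of $\mathcal H$ are empty, and any other nominals denote $o$. All these interpretations have the same domain and the same edges.

Let $\Gamma$ contain the subconcepts of $\mathcal H$, together with all $\exists\rho_i.C$ such that $\exists(\rho_1\cup\dots\cup\rho_t).C$ is a subconcept. Then $|\Gamma|\leq2|\mathcal H|$. The *interface* of $\varphi$ records three bits for each $C\in\Gamma$: whether, in $\mathcal I_{\varphi,\varphi}$, the concept $C$ holds at $o$, somewhere in table 0, and somewhere in table 1. There are $2^{2^k}>2^{6|\mathcal H|}$ functions, so two distinct functions $\varphi,\psi$ have the same interface.

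*Claim.* For every $C\in\Gamma$, the extension of $C$ in $\mathcal I_{\varphi,\psi}$ agrees with that in $\mathcal I_{\varphi,\varphi}$ on table 0, and with that in $\mathcal I_{\psi,\psi}$ on table 1.

At $o$, the two statements coincide because the interfaces are equal. We use induction on $C$. Names, nominals, Boolean operators and restrictions on empty roles are immediate, and role unions reduce to single roles.

Consider a restriction on a role $\rho$ of table 0; table 1 is symmetric. All $\rho$-edges lie within table 0, so the induction hypothesis gives the claim on table 0, including $o$. The remaining elements have no $\rho$-neighbours in any of the interpretations.

Finally, by the induction hypothesis, $\exists u.C$ holds in $\mathcal I_{\varphi,\psi}$ iff $C$ holds somewhere in table 0 of $\mathcal I_{\varphi,\varphi}$ or somewhere in table 1 of $\mathcal I_{\psi,\psi}$. Since the interfaces are equal, this is also the truth value of $\exists u.C$ in $\mathcal I_{\varphi,\varphi}$ and in $\mathcal I_{\psi,\psi}$. This proves the claim.

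Both $\mathcal I_{\varphi,\psi}$ and $\mathcal I_{\psi,\varphi}$ are good, and hence models of $\mathcal H$. Applying the claim to each of them shows that the CIs of $\mathcal H$ hold on both tables of $\mathcal I_{\varphi,\varphi}$. Role axioms depend only on the edges. Thus $\mathcal I_{\varphi,\varphi}\models\mathcal H$. Now let
$$\mathsf{Pin}=\forall h.\bigsqcap_{x\in\{0,1\}^k}\big(G\sqcap X_{1,x_1}\sqcap\dots\sqcap X_{k,x_k}\to V_{\varphi(x)}\big),$$
and consider the example $(\{\top(o)\},\neg(\mathsf{Pin}^0\sqcap\mathsf{Pin}^1)(o))$. It has the required size, and $\mathcal I_{\varphi,\varphi}$ shows that it is negative for $\mathcal H$.

If $o$ satisfies both $\mathsf{Pin}^0$ and $\mathsf{Pin}^1$ in a model of $\mathcal T_{\mathsf{tab}}$, then the two polynomials agree on $\{0,1\}^n$. Being multilinear, they are equal, so the model is not good. Hence the example is positive for every $\mathcal T_\tau$. ❑

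**Proof of Theorem 6.** The oracle maintains a set of possible tuples $\tau$, initially all of them. Consider a membership query. If no good model is a countermodel to it, the oracle answers 'yes', which is correct for all $\tau$. Otherwise it fixes a good countermodel, answers 'no', and discards the tuples $\tau$ for which this model violates $\mathcal T_\tau$.

Consider an equivalence query $\mathcal H$ with $6|\mathcal H|<2^n$. If $\mathcal H$ holds in all good models, the oracle returns the example from Lemma 8. Otherwise some good model violates an axiom $\alpha\in\mathcal H$. The oracle then returns $(\{\top(a)\},\neg N_\alpha(a))$ and discards the tuples $\tau$ for which this model violates $\mathcal T_\tau$. It treats the final output as one more equivalence query.

Each step discards less than a fraction $2^{-n}$ of all tuples, and all answers are correct for the tuples that remain. So if the learner asks fewer than $2^n$ queries and all its hypotheses have size below $2^n/6$, its output is wrong for some remaining target. All counterexamples have size polynomial in $n$ and $|\mathcal H|$. With bounded equivalence queries, a polynomial learner would therefore stay below both limits for large $n$. ❑
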